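# Counting Reward Diffusion Bottlenecks: Sharp Sparsity Laws for Value Power Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Value Power Strength (VPS), introduced by Fei et al. (2026), marks a state as a bottleneck when the value functions of random rewards change sharply there. Such a score is informative only if few states score highly. We determine, up to constant factors, how many can. Let $H=1/(1-\gamma)$ be the horizon, and consider environments whose positive transition probabilities are bounded below and whose stationary distribution is within a constant factor of uniform. Whatever the number of states, the fraction with expected VPS at least $t$ is $O(H/t^2)$. In reversible environments the mean square of VPS is $O(H)$, so bottlenecks of all strengths draw on one shared budget. The proof rests on an inequality between two electrical flows, obtained from loop-erased random walk. Every division of the budget is attainable. In contrast, a mild irreversible drift lets one environment spend a full budget at each of $\Theta(\log H)$ strengths simultaneously.

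## 1. Introduction

Hierarchical Reinforcement Learning (HRL) shortens long tasks with temporally extended actions, or options (Sutton et al., 1999). Bottleneck states are attractive targets for options because they are presumed to be rare: a few doors organize many rooms.

Fei et al. (2026) find such states without building a transition graph. They treat the value function of a random reward as a voltage and score each state by the power dissipated there. Their heatmaps of this score, VPS, show a few bright states on a dark background. This raises a question. Is the sparsity a feature of the chosen benchmarks, or is it forced by the score? More precisely, **how many bottlenecks of each strength can one environment contain?**

Sparsity is not automatic. If power is replaced by current, as in betweenness centrality, there are environments in which every transition scores within a constant factor of the largest possible value (Section 5.3). Hierarchies add a further issue, since an environment might contain strong doors between wings, weaker doors between rooms, and so on through many scales.

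Our main contributions are: (1) we prove an inverse-square bound on the fraction of high-VPS states, with no dependence on the size of the state space and no reversibility assumption; (2) we prove that in reversible environments all scales share one budget, using a cubic inequality for electrical flows; and (3) we construct environments showing that both laws are optimal up to constants and that the second fails without reversibility.

## 2. Related Work

Fei et al. (2026) define VPS, prove that its online estimator converges, and express its expectation through the successor representation. They do not bound its distribution over states. For symmetric chains and $\gamma\to1$, expected VPS is a weighted sum of squared biharmonic distances (Lipman et al., 2010), which Yi et al. (2018) proposed as an edge centrality. Black et al. (2024) relate these distances to electrical flows and sparse cuts, bound them on individual edges, and compute their sum.

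The strongest earlier tools we know for our question come from two sources. The first is eigenvalue counting. For symmetric chains, the mean of VPS depends only on the Laplacian spectrum. The bounds of Friedman (1996) and Lyons & Oveis Gharan (2018) make this mean $O(\sqrt H)$, which gives a tail of order $\sqrt H/t$.

The second source is the entropy method (Erschler & Karlsson, 2010; Benjamini et al., 2015), together with the localization of electrical flows (Schild et al., 2018), whose optimal logarithmic form is due to Gurel-Gurevich et al. (2026). Carried over to a discounted chain on $n$ states, these bound the mean square of VPS by $O(H\log n)$ and $O(H\log^2 n)$, respectively. Both actually control the larger, current-based score, for which the dependence on $n$ cannot be removed. Table 1 compares these bounds with ours.

*Table 1.* Worst-case behavior when the constant $B$ in (2) is bounded. The first row concerns $t$ between orders $\sqrt H$ and $H$.

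| Quantity | From earlier tools | Here, general | Here, reversible |
|---|---|---|---|
| Fraction of states with VPS $\ge t$ | $O(\min\{\sqrt H/t,\ H\log n/t^2\})$ | $\Theta(H/t^2)$ | $\Theta(H/t^2)$ |
| Mean square of VPS | $O(H\min\{\sqrt H,\log n\})$ | $\Theta(H\log H)$ | $\Theta(H)$ |

Our proofs use classical ideas. Truncating a Green function at a level is standard for elliptic equations with measure data (Stampacchia, 1965; Boccardo & Gallouët, 1989). Varying the killing rate in determinant formulas for loop-erased walks and forests appears in Marchal (2000) and Avena & Gaudillière (2018). To our knowledge, the inequalities of Lemma 2 and the three theorems are new.

## 3. Preliminaries

### 3.1. VPS under Random Rewards

Fix a finite Markov Decision Process and a policy whose transition matrix $P$ is irreducible. Let $\mathcal S$ be the state space, $n=|\mathcal S|\ge2$, and $d$ the stationary distribution. Let $0<\gamma<1$ and $H=1/(1-\gamma)$. Write $g=(I-\gamma P)^{-1}$, with rows $g(s)$. A reward $r$ has value function $V_r=gr$ and VPS

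$$\varphi_r(s)=\sum_{s'}P(s,s')\big(V_r(s)-V_r(s')\big)^2 .$$

We take $r$ to be either standard Gaussian or uniform on the sphere of radius $\sqrt n$. Up to sign, the latter is a QR reward of Fei et al. rescaled to unit variance per state. In both cases

$$\Phi(s):=\mathbb E\,\varphi_r(s)=\sum_{s'}\Phi(s,s'),\qquad \Phi(s,s'):=P(s,s')\,\|g(s)-g(s')\|_2^2. \tag{1}$$

Our bounds involve the constants

$$\kappa=\max_s\sum_{s'\ne s:\,P(s,s')>0}\frac1{P(s,s')},\qquad \Delta=\frac{\max_s d_s}{\min_s d_s},\qquad B=\frac{\kappa\Delta^3}{\gamma^3}. \tag{2}$$

For the random walk in any four-action gridworld, where bumping into a wall leaves the agent in place, $\kappa\le16$ and $\Delta=1$.

### 3.2. The Discounted Network

A *network* on $\mathcal S$ consists of leaks $q_a>0$ and weights $w_{ab}\ge0$ for $a\ne b$, such that $\sum_bw_{ab}=\sum_bw_{ba}$ for every $a$. Define

$$(Mf)(a)=\sum_bw_{ab}\big(f(a)-f(b)\big)+q_af(a),\qquad G=M^{-1},\qquad |q|=\sum_aq_a .$$

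The matrix $M$ is strictly diagonally dominant with nonpositive off-diagonal entries, so $G\ge0$. Since $M\mathbf 1=q$,

$$\sum_yG(a,y)\,q_y=1\quad\text{for every }a. \tag{3}$$

For an arc $e=(a,b)$ with $w_e>0$, define its *current* from source $y$ and its *power* by

$$i_y(e)=w_e\big(G(a,y)-G(b,y)\big),\qquad \sigma_e=\sum_yq_y\,\frac{i_y(e)^2}{w_e}.$$

The chain $P$ defines the network $w_{ab}=\gamma d_aP(a,b)$, $q_a=d_a/H$. For this network $M=\operatorname{diag}(d)(I-\gamma P)$, so $g(a,y)=G(a,y)d_y$ and

$$\sigma_{(a,b)}=\frac\gamma HP(a,b)\sum_y\frac{d_a}{d_y}\big(g(a,y)-g(b,y)\big)^2 .$$

Since $d_a/d_y\ge1/\Delta$ and $d_a\ge1/(\Delta n)$, we obtain

$$\Phi(a,b)\le\frac{\Delta H}\gamma\,\sigma_{(a,b)},\qquad \sum_{b:\,w_{ab}>0}\frac1{w_{ab}}\le\frac{\kappa\Delta n}\gamma,\qquad |q|=\frac1H. \tag{4}$$

### 3.3. Spanning Trees and Loop Erasure

Suppose $w$ is symmetric, as it is when $P$ is reversible, and let $E$ be the set of undirected edges. Add a ground vertex $\partial$, joined to each $a$ with conductance $q_a$. Then $i_x$ is the unit electrical current from $x$ to $\partial$.

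Sample a spanning tree with probability proportional to the product of its conductances. Let $\Gamma_x$ be the tree path from $x$ to $\partial$, with $\partial$ removed. We use three classical facts (Lyons & Peres, 2016, Chapter 4).

- **Matrix-tree theorem.** The total weight of the spanning trees is $\det M$.
- **Kirchhoff's formula.** The unit current from $x$ to $z$ through $(a,b)$ equals the probability that the tree path from $x$ to $z$ traverses $(a,b)$, minus the probability that it traverses $(b,a)$.
- **Wilson's theorem.** The path $\Gamma_x$ is distributed as the loop erasure of the network walk from $x$, stopped just before it reaches $\partial$.

For the network of $P$, this walk is, apart from holding steps, an episode that ends with probability $1-\gamma$ before each step.

## 4. Sparsity of Value Power Strength

### 4.1. Bottlenecks of a Given Strength

**Definition 1** (Bottleneck Load). For $t>0$, let $\delta(t)$ be the fraction of states with $\Phi(s)\ge t$. The *load at strength $t$* is

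$$\Lambda(t)=\frac{t^2\,\delta(t)}{H}.$$

We first show that the load at any one strength is bounded. The Green function has little energy where it is small, and by (3) it is seldom large. Balancing these two facts gives the following estimate.

**Lemma 1.** *In every network, $|i_y(e)|\le1$ and $\sigma_e\le2$. Moreover, every set $F$ of arcs satisfies*

$$\sum_{e\in F}\sigma_e\le4\Big(|q|\sum_{e\in F}\frac1{w_e}\Big)^{1/2}.$$

*Proof.* See Appendix A.1. □

**Theorem 1** (Inverse-Square Law). *For every irreducible chain and every $U\subseteq\mathcal S$,*

$$\sum_{s\in U}\Phi(s)\le4\sqrt{BHn|U|}.$$

*In particular, $\Lambda(t)\le16B$ for all $t>0$. Furthermore,*

$$\max_s\Phi(s)\le2\sqrt B\,H,\qquad \frac1n\sum_s\Phi(s)^2\le16BH(1+\ln H).$$

*Proof.* See Appendix A.2. □

The theorem gives VPS an absolute scale. Scores range up to order $H$, and any score well above $\sqrt{BH}$ is necessarily rare.

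### 4.2. One Budget for All Strengths

Theorem 1 permits a constant load at each of the roughly $\frac12\log_2H$ dyadic strengths between $\sqrt H$ and $H$. Reversibility forbids this, because of the following inequality.

**Lemma 2.** *In every symmetric network, for all $x,y\in\mathcal S$,*

$$\sum_{e\in E}\frac{|i_x(e)|\;i_y(e)^2}{w_e}\;\le\;\mathbb E\sum_{e\in\Gamma_x}\frac{i_y(e)^2}{w_e}\;\le\;G(x,y). \tag{5}$$

*Consequently,*

$$\mathbb E\sum_{e\in\Gamma_x}\sigma_e\le1\qquad\text{and}\qquad\sum_{e\in E}w_e\sigma_e^2\le\frac{|q|}2. \tag{6}$$

*Proof.* See Appendix A.3. □

To interpret (5), recall that $G(x,y)$ equals the signed sum $\sum_e i_x(e)i_y(e)/w_e$ over all edges, ground edges included. That sum can involve heavy cancellation. The lemma says that one extra factor of $|i_y|$ pays for discarding all the signs, with constant one, on every graph.

**Theorem 2** (Shared Budget). *For every irreducible reversible chain,*

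$$\frac1n\sum_s\Phi(s)^2\le BH .$$

*Hence, for every $t>0$,*

$$\sum_{k\in\mathbb Z}\Lambda(2^kt)\le\frac43B .$$

*Moreover, from any starting state $x$, the loop-erased episode satisfies*

$$\mathbb E\sum_{(a,b)\in\Gamma_x}\Phi(a,b)\le\frac{\Delta H}\gamma .$$

*Proof.* See Appendix A.4. □

For example, the root-mean-square VPS of any four-action gridworld is at most $4\gamma^{-3/2}\sqrt H$, whatever its size or layout. The last inequality bounds the number of subgoals along a route. Once its loops are erased, an episode crosses on average at most $\Delta H/(\gamma t)$ transitions of strength at least $t$.

### 4.3. Individual Random Rewards

Fei et al. build each pair of options from a single sampled reward. With function approximation, they learn VPS by regression on squared value differences. Our laws apply to both quantities.

**Corollary 1.** *For every irreducible chain, the expected fraction of states with $\varphi_r(s)\ge t$ is at most $736BH/t^2$. If the chain is reversible, then*

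$$\mathbb E\,\frac1n\sum_s\varphi_r(s)^2\le3BH,\qquad \mathbb E\big(V_r(S)-V_r(S')\big)^4\le3\kappa BH,$$

*where $(S,S')$ is a stationary transition independent of $r$.*

*Proof.* See Appendix A.5. □

Thus, in the reversible case, the exact regression target has a second moment that is only linear in the horizon.

### 4.4. Laplacian Eigenvectors

Lemma 2 also constrains differences of Laplacian eigenvectors, which are the intrinsic rewards of eigenoptions (Machado et al., 2017). Here no assumption on degrees or weights is needed.

**Corollary 2.** *Let $(\mu_k,u_k)$ be orthonormal eigenpairs of the combinatorial Laplacian of a connected weighted graph on $n$ vertices. For $\mu>0$ and $e=\{a,b\}$, put*

$$\Pi_\mu(e)=\sum_{0<\mu_k\le\mu}\frac{w_e\big(u_k(a)-u_k(b)\big)^2}{\mu_k}.$$

*Then $\sum_ew_e\,\Pi_\mu(e)^2\le8\mu n$.*

*Proof.* See Appendix A.5. □

The sum $\sum_e\Pi_\mu(e)$ counts the eigenvalues in $(0,\mu]$. On unweighted graphs of bounded degree, Cauchy–Schwarz therefore recovers the known count $O(n\sqrt\mu)$. Corollary 2 strengthens that count by also limiting how much these eigenvectors can concentrate their energy on the same edges.

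## 5. Extremal Environments

Up to constant factors in strengths and counts, the two laws are the only upper limits on the loads between $\sqrt H$ and $H$.

**Theorem 3** (Attainable Loads). *There are absolute constants $c,c'>0$ with the following property. Let $H\ge4$, $K=\lfloor\log_4H\rfloor$, and $t_k=cH2^{-k}$ for $0\le k\le K$.*

*(a) For any $\theta_0,\dots,\theta_K\ge0$ with $\sum_k\theta_k\le1$, some reversible chain has $\Lambda(t_k)\ge c'\theta_k$ for all $k$.*

*(b) Some irreversible chain has $\Lambda(t_k)\ge c'$ for all $k$. Its mean square VPS is $\Omega(H\log H)$.*

*All these chains are irreducible, with $\Delta=1$, $\kappa\le32$, and $n\le15H$.*

*Proof.* The chains are defined below and analyzed in Appendix B. □

In both constructions $p=1/8$, and any unassigned probability is used for staying in place.

### 5.1. Rooms behind Corridors

A *level-$k$ room* is a path of $2^k$ states whose last state is joined to the root of a complete binary tree with $4^K2^{-k}-1$ vertices. A *level-$k$ unit* is a hub joined to the first states of two level-$k$ rooms.

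For part (a), take $\lfloor\theta_k2^k\rfloor+1$ units of each level $k$ and join all the hubs in a path. Give every edge probability $p$ in each direction.

### 5.2. Nested Forks with Drift

Let the block $D_K$ be a path of $2^{K+1}$ states, whose two halves are its entry and exit paths. For $k<K$, the block $D_k$ consists of an entry path of $2^k$ states, two parallel copies of $D_{k+1}$, and an exit path of $2^k$ states. The last entry state is joined to the first state of each copy. The last state of each copy is joined to the first exit state.

For part (b), take two copies of $D_0$ and a state $o$ joined to the first and last states of both. Orient all edges from $o$ through the blocks and back to $o$. An edge has *level* $k$ if $D_k$ is the smallest block containing one of its endpoints. A level-$k$ edge has forward probability $p(1+2^{-k})$ and backward probability $p$.

Every transition here can be undone, with at least half its own probability. This small departure from reversibility is enough to break the shared budget.

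### 5.3. Current in Place of Power

The current-based analogue of (1) uses $\|g(a)-g(b)\|_1$, which is at most $2H$. It is a discounted relative of current-flow betweenness (Newman, 2005; Avrachenkov et al., 2013).

Consider an edge $\{a,b\}$ of the 3-regular tree under simple random walk. Let $\xi$ be the probability that an episode from $a$ ends on $a$'s side of the edge. By symmetry, an episode from $b$ ends on that side with probability $1-\xi$. It reaches $a$ with probability at most $1/2$, so $1-\xi\le\xi/2$. Hence

$$\|g(a)-g(b)\|_1\ge2H(2\xi-1)\ge\frac{2H}3 .$$

For fixed $\gamma$, the same bound holds up to $o(1)$ on every edge of 3-regular graphs whose girth tends to infinity. The current-based score therefore obeys no sparsity law independent of $n$. This gives a mathematical reason to prefer power to current as a bottleneck score.

## 6. Limitations and Future Work

Our bounds have the optimal dependence on $H$ and $t$. We have not determined the best numerical constants or the best dependence on $\kappa$ and $\Delta$. Some recurrence assumption is necessary: if all other states move to one of two absorbing states with equal probability, each of them has $\Phi\ge\gamma^2H^2/4$. Tasks with permanently consumed objects are therefore not covered as a whole.

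The results concern exact value functions. They do not control approximation error, and they do not show that options aimed at high-VPS states improve exploration.

## 7. Conclusion

In the environments considered here, the sparsity of VPS is forced by the Bellman equation. At most an $O(H/t^2)$ fraction of states can have strength $t$, regardless of the size of the state space. A reversible environment must divide one budget among all strengths and can divide it in any proportions. An irreversible environment can reach the limit at every strength at once.

## References

Avena, L. and Gaudillière, A. Two applications of random spanning forests. *J. Theoret. Probab.*, 2018.

Avrachenkov, K., Litvak, N., Medyanikov, V., and Sokol, M. Alpha current flow betweenness centrality. arXiv:1308.2591, 2013.

Benjamini, I., Duminil-Copin, H., Kozma, G., and Yadin, A. Disorder, entropy and harmonic functions. *Ann. Probab.*, 2015.

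Black, M., Lin, L., Wong, W.-K., and Nayyeri, A. Biharmonic distance of graphs and its higher-order variants. *ICML*, 2024.

Boccardo, L. and Gallouët, T. Non-linear elliptic and parabolic equations involving measure data. *J. Funct. Anal.*, 1989.

Erschler, A. and Karlsson, A. Homomorphisms to $\mathbb R$ constructed from random walks. *Ann. Inst. Fourier*, 2010.

Fei, Y., Qin, L., Yan, R., and Tang, H. Learning interpretable options by identifying reward diffusion bottlenecks in reinforcement learning. *ICML*, 2026.

Friedman, J. Minimum higher eigenvalues of Laplacians on graphs. *Duke Math. J.*, 1996.

Gurel-Gurevich, O., Nachmias, A., and Sachdeva, S. A tight bound on localization of electrical flows. Preprint, 2026.

Lipman, Y., Rustamov, R., and Funkhouser, T. Biharmonic distance. *ACM Trans. Graph.*, 2010.

Lyons, R. and Oveis Gharan, S. Sharp bounds on random walk eigenvalues via spectral embedding. *IMRN*, 2018.

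Lyons, R. and Peres, Y. *Probability on Trees and Networks*. Cambridge University Press, 2016.

Machado, M. C., Bellemare, M. G., and Bowling, M. A Laplacian framework for option discovery in reinforcement learning. *ICML*, 2017.

Marchal, P. Loop-erased random walks, spanning trees and Hamiltonian cycles. *Electron. Commun. Probab.*, 2000.

Newman, M. E. J. A measure of betweenness centrality based on random walks. *Social Networks*, 2005.

Schild, A., Rao, S., and Srivastava, N. Localization of electrical flows. *SODA*, 2018.

Stampacchia, G. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier*, 1965.

Sutton, R. S., Precup, D., and Singh, S. Between MDPs and semi-MDPs. *Artificial Intelligence*, 1999.

Yi, Y., Shan, L., Li, H., and Zhang, Z. Biharmonic distance related centrality for edges in weighted networks. *IJCAI*, 2018.

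# A. Proofs of Main Results

## A.1. Proof of Lemma 1

**Step 1: Flux across a level.** Fix $y$ and put $v=G(\cdot,y)\ge0$. Let $\tau$ be a number that is not a value of $v$, and let $W=\{v>\tau\}$. Sum $Mv=\mathbf 1_y$ over $W$ and drop the nonnegative leak terms:

$$1\ge\sum_{a\in W}\sum_bw_{ab}\big(v(a)-v(b)\big)=\sum_{(a,b)}w_{ab}\big(v(b)-\tau\big)\big(\mathbf 1_W(b)-\mathbf 1_W(a)\big).$$

For the equality, write $v(a)-v(b)=(v(a)-\tau)-(v(b)-\tau)$ and apply $\sum_bw_{ab}=\sum_bw_{ba}$ to the first part.

Call the summand on the right $J_e(\tau)$, where $e=(a,b)$. It equals $w_e|v(b)-\tau|$ when $\tau$ lies between $v(a)$ and $v(b)$, and it is zero otherwise. Thus

$$J_e\ge0,\qquad\sum_eJ_e(\tau)\le1,\qquad\int J_e(\tau)\,d\tau=\frac{i_y(e)^2}{2w_e}. \tag{7}$$

**Step 2: Pointwise bounds.** If $v(a)\ne v(b)$, let $\tau\to v(a)$ from the side of $v(b)$ in (7). This gives $|i_y(e)|\le1$. By (3),

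$$\sigma_e\le\sum_yq_y\,|G(a,y)-G(b,y)|\le2 .$$

**Step 3: Truncation.** Fix $T>0$. Integrating (7) over $[0,T]$ shows that the arcs with $v(a),v(b)\le T$ contribute at most $2T$ to $\sum_ei_y(e)^2/w_e$. Every other arc satisfies $i_y(e)^2\le1\le(v(a)+v(b))/T$. Hence

$$\sum_{e\in F}\frac{i_y(e)^2}{w_e}\le2T+\frac1T\sum_{(a,b)\in F}\frac{G(a,y)+G(b,y)}{w_{ab}}.$$

Multiply by $q_y$, sum over $y$, and use (3):

$$\sum_{e\in F}\sigma_e\le2T|q|+\frac2T\sum_{e\in F}\frac1{w_e}.$$

Optimizing over $T$ proves the lemma. □

## A.2. Proof of Theorem 1

Apply Lemma 1 to the arcs whose tails lie in $U$. By (4),

$$\sum_{s\in U}\Phi(s)\le\frac{\Delta H}\gamma\cdot4\Big(\frac1H\cdot\frac{\kappa\Delta n|U|}\gamma\Big)^{1/2}=4\sqrt{BHn|U|}.$$

Taking $U=\{\Phi\ge t\}$ gives $\delta(t)\le16BH/t^2$.

By Cauchy–Schwarz, at most $\sqrt\kappa$ arcs leave any state. Since $\sigma_e\le2$, we get $\Phi(s)\le2\sqrt\kappa\,\Delta H/\gamma\le2\sqrt B\,H$.

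Finally, put $t_*=4\sqrt{BH}$, so that $\Phi\le t_*\sqrt H$. Then

$$\frac1n\sum_s\Phi(s)^2=\int_0^\infty2t\,\delta(t)\,dt\le t_*^2+\int_{t_*}^{t_*\sqrt H}\frac{2t_*^2}t\,dt=16BH(1+\ln H).\qquad\square$$

## A.3. Proof of Lemma 2

**Step 1: The law of the path.** Let $\eta=(x_0,\dots,x_m)$ be a self-avoiding path in $\mathcal S$ with $x_0=x$ and $m\ge0$. Let $M_\eta$ be $M$ with the rows and columns of $\eta$ deleted. Let $G_\eta$ be its inverse, extended by zero to $\mathcal S\times\mathcal S$. An empty determinant equals one.

The event $\Gamma_x=\eta$ says that the tree contains $\eta$ and the edge $\{x_m,\partial\}$. Contracting these edges and applying the matrix-tree theorem gives

$$\Pr(\Gamma_x=\eta)=q_{x_m}\Big(\prod_{j=1}^mw_{x_{j-1}x_j}\Big)\frac{\det M_\eta}{\det M}. \tag{8}$$

**Step 2: Differentiating the total probability.** The probabilities (8) sum to one for every positive vector $q$. Differentiate this identity in $q_y$, keeping $w$ fixed. The derivatives of $\ln\det M$ and $\ln\det M_\eta$ are $G(y,y)$ and $G_\eta(y,y)$. Therefore

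$$0=\frac{\Pr(\Gamma_x\text{ ends at }y)}{q_y}+\mathbb E\,G_{\Gamma_x}(y,y)-G(y,y).$$

Kirchhoff's formula on the edge $(y,\partial)$ shows that $\Gamma_x$ ends at $y$ with probability $q_yG(x,y)$. Thus

$$\mathbb E\big[G(y,y)-G_{\Gamma_x}(y,y)\big]=G(x,y). \tag{9}$$

**Step 3: Energy along a fixed path.** Put $v=G(\cdot,y)$ and $v_\eta=G_\eta(\cdot,y)$. Then

$$v^\top Mv=G(y,y),\qquad v_\eta^\top Mv=v_\eta^\top Mv_\eta=G_\eta(y,y).$$

These identities also hold when $y\in\eta$, since then $v_\eta=0$. By symmetry of $M$, the function $f=v-v_\eta$ satisfies

$$G(y,y)-G_\eta(y,y)=f^\top Mf=\sum_{\{a,b\}\in E}w_{ab}\big(f(a)-f(b)\big)^2+\sum_aq_af(a)^2 .$$

On the vertices of $\eta$ we have $f=v$. Keeping only the edges of $\eta$ gives

$$\sum_{e\in\eta}\frac{i_y(e)^2}{w_e}\le G(y,y)-G_\eta(y,y).$$

Together with (9), this proves the second inequality in (5). The first holds because Kirchhoff's formula gives $|i_x(e)|\le\Pr(e\in\Gamma_x)$.

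**Step 4: Summing over $y$.** Multiply (5) by $q_y$, sum over $y$, and use (3):

$$\sum_{e\in E}|i_x(e)|\,\sigma_e\le\mathbb E\sum_{e\in\Gamma_x}\sigma_e\le1. \tag{10}$$

**Step 5: Summing over $x$.** Fix an oriented edge $e$ and put $\psi(x)=i_x(e)$. By (3), $\sum_xq_x\psi(x)=0$. Hence the positive and negative parts of $\psi$ each have $q$-weighted sum $\frac12\sum_xq_x|\psi(x)|$.

The difference $\psi(x)-\psi(z)$ is the unit current from $x$ to $z$ through $e$, so it is at most one by Kirchhoff's formula. It follows that

$$w_e\sigma_e=\sum_xq_x\psi(x)^2\le(\max\psi-\min\psi)\cdot\frac12\sum_xq_x|\psi(x)|\le\frac12\sum_xq_x|i_x(e)| .$$

Multiply by $\sigma_e$, sum over $e\in E$, and apply (10). This gives $\sum_{e\in E}w_e\sigma_e^2\le|q|/2$. □

## A.4. Proof of Theorem 2

By (4) and Cauchy–Schwarz,

$$\Phi(s)^2\le\frac{\Delta^2H^2}{\gamma^2}\Big(\sum_{e\ni s}\frac1{w_e}\Big)\Big(\sum_{e\ni s}w_e\sigma_e^2\Big)\le BH^2n\sum_{e\ni s}w_e\sigma_e^2 .$$

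Each edge has two endpoints, so (6) gives $\sum_s\Phi(s)^2\le BH^2n|q|=BHn$.

Summing a geometric series shows that $\sum_{k\in\mathbb Z}(2^kt)^2\,\mathbf 1\{\Phi(s)\ge2^kt\}\le\frac43\Phi(s)^2$. Thus every chain satisfies

$$\sum_{k\in\mathbb Z}\Lambda(2^kt)\le\frac4{3H}\cdot\frac1n\sum_s\Phi(s)^2, \tag{11}$$

which proves the second claim. The third follows from (4), (6), and Wilson's theorem. □

## A.5. Proofs of the Corollaries

**Corollary 1.** Under either reward distribution, every vector $u$ satisfies $\mathbb E\langle r,u\rangle^4\le3\|u\|^4$ and $\mathbb E\langle r,u\rangle^6\le15\|u\|^6$. Minkowski's inequality then gives

$$\mathbb E\,\varphi_r(s)^2\le3\Phi(s)^2,\qquad\mathbb E\,\varphi_r(s)^3\le15\Phi(s)^3 .$$

Apply Markov's inequality at the states with $\Phi(s)<t$. By Theorem 1, the expected fraction of states with $\varphi_r\ge t$ is at most

$$\delta(t)+\frac{15}{t^3}\int_0^t3z^2\delta(z)\,dz\le46\cdot\frac{16BH}{t^2}.$$

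The mean-square bound follows from Theorem 2. For the last bound, use (4), (6), and $1/P(a,b)\le\kappa$:

$$\mathbb E\big(V_r(S)-V_r(S')\big)^4\le3\sum_{\text{arcs }(a,b)}\frac{w_{ab}}\gamma\,\frac{\Phi(a,b)^2}{P(a,b)^2}\le\frac{3\kappa^2\Delta^2H^2}{\gamma^3}\,|q|\le3\kappa BH.\qquad\square$$

**Corollary 2.** Give every vertex the leak $\varepsilon>0$. The spectral expansion of $G$ yields

$$\sigma_e(\varepsilon)=\sum_{\mu_k>0}\frac{\varepsilon\,w_e\big(u_k(a)-u_k(b)\big)^2}{(\varepsilon+\mu_k)^2}.$$

For $0<\mu_k\le\mu$ we have $\int_0^\mu(\varepsilon+\mu_k)^{-2}d\varepsilon\ge1/(2\mu_k)$. Hence $\Pi_\mu(e)\le2\int_0^\mu\sigma_e(\varepsilon)\,d\varepsilon/\varepsilon$. By Minkowski's inequality and (6),

$$\Big(\sum_ew_e\Pi_\mu(e)^2\Big)^{1/2}\le2\int_0^\mu\sqrt{\frac{\varepsilon n}2}\,\frac{d\varepsilon}\varepsilon=\sqrt{8\mu n}.\qquad\square$$

# B. Analysis of the Extremal Environments

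## B.1. Lemma 3 and Its Proof

A set $D\subset\mathcal S$ has a *twin* $D'$ if the two sets are disjoint, no transition joins them, and some involution of $\mathcal S$ preserving $P$ exchanges them while fixing all other states.

An *entrance of length $\ell$* is a path $s_0,s_1,\dots,s_\ell$ with three properties:

- $s_0\notin D$ and $s_1,\dots,s_\ell\in D$.
- For $1\le j<\ell$, the only neighbors of $s_j$ are $s_{j-1}$ and $s_{j+1}$.
- All transition probabilities along the path, in both directions, lie in $[p,\,p(1+1/\ell)]$.

**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. Let $P$ be irreducible and doubly stochastic, and let $H\ge2$. Suppose that $D$ has a twin, that $|D|\ge\ell$, and that the mean exit time from $D$ is at most $32H$ from every state. Suppose also that every transition between $D$ and its complement uses the first edge of one of at most two entrances of length $\ell$. Then at least $c_0\ell$ states of $D$ have $\Phi\ge c_0|D|$.*

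**Step 1: A test reward.** Let $r=\mathbf 1_D-\mathbf 1_{D'}$. Its value function changes sign under the involution, so it vanishes outside $D\cup D'$. Its restriction to $D$ is therefore $u=(I-\gamma P_D)^{-1}\mathbf 1$, where $P_D$ is the restriction of $P$ to $D$. Extend $u$ by zero. For $s\in D$, Cauchy–Schwarz in (1) gives

$$\Phi(s)\ge P(s,s')\,\frac{\big(u(s)-u(s')\big)^2}{2|D|}. \tag{12}$$

**Step 2: A large value at one entrance.** The mean exit time is $h=(I-P_D)^{-1}\mathbf 1$. Sum $h-P_Dh=\mathbf 1$ over $D$. Since the columns of $P$ sum to one,

$$|D|=\sum_{a\notin D,\;s\in D}P(a,s)\,h(s).$$

There are at most two nonzero terms, each with $P(a,s)\le1/4$. So some entrance has $h(s_1)\ge2|D|$.

Also, $(I-\gamma P_D)h=\gamma\mathbf 1+h/H\le33\cdot\mathbf 1$. Since $(I-\gamma P_D)^{-1}\ge0$, we get $u\ge h/33$. Thus $u(s_1)\ge|D|/17$.

**Step 3: The gradient persists.** Along this entrance put $z_j=u(s_j)-u(s_{j-1})$, so that $z_1\ge|D|/17$. For $1\le j<\ell$, the Bellman equation at $s_j$ reads

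$$\gamma\big(P(s_j,s_{j+1})z_{j+1}-P(s_j,s_{j-1})z_j\big)=\frac{u(s_j)}H-1\ge-1 .$$

Put $\omega=\ell/(\ell+1)$. Since $\gamma p\ge1/16$, we have $z_{j+1}\ge\omega z_j-16$ whenever $z_j\ge0$. Because $\omega^\ell>1/3$, induction gives

$$z_j\ge\omega^{j-1}z_1-16(j-1)\ge\frac{z_1}6\qquad\text{for }1\le j\le\min\{\ell,\ 1+z_1/96\}.$$

There are at least $\min\{\ell,z_1/96\}\ge\ell/1632$ such indices. For each of them, (12) gives $\Phi(s_j)\ge|D|/(16\cdot102^2)$. We may take $c_0=10^{-6}$. □

## B.2. Proof of Theorem 3

Set $c=c_0/4$ and $m_k=4^K2^{-k}$. Then $m_k\ge2^k$, and $c_0m_k\ge t_k$ because $4^K>H/4$. Both chains are irreducible. Each state has at most four neighbors, each reached with probability at least $1/8$, so $\kappa\le32$.

**Step 1: Part (a).** The chain of Section 5.1 is symmetric, so $\Delta=1$. A level-$k$ room $D$ satisfies $m_k\le|D|\le2m_k$. It has a twin and a single entrance of length $2^k$.

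Root the room at its hub. The summation identity in Step 2 of Lemma 3, applied to the subtree below a vertex, shows that the mean time to reach that vertex's parent is eight times the size of the subtree. Summing along the way to the hub bounds the mean exit time by

$$8\big(2^k\cdot2m_k+2m_k\big)\le32H .$$

Lemma 3 therefore applies to every room. There are more than $\theta_k2^k$ level-$k$ rooms, so at least $c_0\theta_k4^k$ states have $\Phi\ge t_k$. The total number of states is

$$n\le\sum_k(\theta_k2^k+1)\cdot5m_k\le15\cdot4^K\le15H .$$

Hence $\Lambda(t_k)\ge c^2c_0\theta_k/15$.

**Step 2: Stationarity and size in part (b).** In the chain of Section 5.2, the off-diagonal entries of each row sum to at most $6p<1$. The excess forward probabilities $p2^{-k}$ form a circulation, since they halve at each fork and add at each merge. Thus $P$ is doubly stochastic and $\Delta=1$.

The recursion defining the blocks gives $|D_k|=2^{1-k}\sum_{j=k}^K4^j$. Therefore $2m_k\le|D_k|\le\frac83m_k$ and $n=1+2|D_0|\le6H$.

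**Step 3: Exit times in part (b).** Group the states into layers by their forward distance from $o$, and index the layers cyclically. All states in a layer have the same total forward probability and the same total backward probability.

Let $n_j$ be the size of layer $j$, and let $f_j$ be the sum of all transition probabilities from layer $j$ to layer $j+1$. The circulation has total flow $2p$, so the sum in the reverse direction is $f_j-2p>0$. Consider the cyclic system

$$f_jT_j=n_j+(f_{j-1}-2p)\,T_{j-1}. \tag{13}$$

In the variables $f_jT_j$, this is an affine recursion with positive constant terms and multipliers in $(0,1)$. It therefore has a positive periodic solution. Summing (13) around the cycle gives $2p\sum_jT_j=n$, so $\sum_jT_j=4n$.

Let $D$ be any block, with last layer $j_*$. For $s\in D$ in layer $j$, put $\bar h(s)=T_j+\dots+T_{j_*}$. A forward step lowers $\bar h$ by $T_j$, and a backward step raises it by at most $T_{j-1}$, where $\bar h=0$ outside $D$. By (13),

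$$\bar h(s)-(P_D\bar h)(s)\ge\frac{f_jT_j-(f_{j-1}-2p)T_{j-1}}{n_j}=1 .$$

Since $(I-P_D)^{-1}\ge0$, the mean exit time from $D$ is at most $\bar h\le4n\le24H$.

**Step 4: Loads in part (b).** Each copy of $D_k$ has its parallel copy as a twin, and it has exactly two entrances of length $2^k$. Lemma 3 applies to all $2^{k+1}$ disjoint copies. Thus at least $2c_0\,4^k$ states have $\Phi\ge t_k$, and

$$\Lambda(t_k)\ge c^2c_0/3\qquad(0\le k\le K).$$

Both parts now hold with $c'=c^2c_0/15$. Finally, (11) gives

$$\frac1n\sum_s\Phi(s)^2\ge\frac34\,c'H(K+1)=\Omega(H\log H).\qquad\square$$
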